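# ON THE CONVERGENCE OF OVER-PARAMETERIZED SGD: COUNTEREXAMPLES AND A SHORT PROOF OF A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a model fits its training data exactly, the noise of stochastic gradient descent (SGD) vanishes at the global optima. The paper *On the Convergence of SGD under the Over-parameter Setting* asserts that constant-step SGD, with or without an added Gaussian term, then approaches these optima almost surely from every initialization. That theorem cannot be proved at its stated strength, because it is false for both algorithms, even for smooth losses. We first give a short proof of its conclusion under additional conditions. The key fact is that, with Gaussian noise, almost every trajectory approaches the optima, tends to infinity, or is dense. We then show by counterexamples that none of the added conditions can be deleted. Finally, we obtain an explicit learning-rate bound for flat optima, with an optimal constant.

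## 1 INTRODUCTION

Over-parameterized models have non-convex and often non-smooth losses, yet SGD with a constant learning rate frequently drives these losses to zero. One explanation is that the noise keeps the iterate moving until it finds a point where all samples are fitted. The paper named above, cited as [OP], turns this explanation into a general convergence theorem, its Theorem 3.1. We ask two questions about it.

1. Do its assumptions imply almost sure convergence to the global optima?
2. When convergence holds, how little is needed to prove it?

**Related Works** For the first question, Shirokoff & Zaleski (2024) show that constant-step SGD can have absorbing intervals that miss the global minimum. Our first counterexample realizes this mechanism under the assumptions of [OP]. Wojtowytsch (2021b) finds a critical noise level, governed by the codimension minus two, in a continuous-time model with non-degenerate minima. Our second counterexample is a discrete, flat analogue. The third borrows the flashing ratchet of statistical physics (see Reimann, 2002).

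For the second question, the closest work is Wojtowytsch (2021a). It proves almost sure global convergence, with a rate, for smooth losses that are controlled wherever they are small or large. The scheme of returning, jumping and being trapped appears there and in [OP]. We need no smoothness and only one stable optimum, but our set of optima is compact and we obtain no rate. Patel et al. (2022) prove a convergence-or-divergence alternative for stationary points. Engquist et al. (2022) and Bao et al. (2025) study other forms of loss-dependent noise. Our drift arguments are in the tradition of Foster (1953) and Lamperti (1960), and our truncated distance condenses Step 1 of the argument in [OP].

**Contributions**

1. We prove a trichotomy for SGD with Gaussian noise, valid for every learning rate. A corrected convergence theorem follows, and the complete argument occupies only Lemma A.2 and Sections A.2–A.3.
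2. We disprove Theorem 3.1 of [OP] in three ways, one for each condition we add.
3. For smooth models with a flat optimum of exact order, we show that stability restricts the learning rate only in dimensions $d\ge3$, and we find the optimal constant.

**Technical Insight** From a bounded region, a long Gaussian jump is at most a constant times as likely as a jump into a prescribed ball. So if even one ball is visited only finitely often, long jumps from bounded regions eventually stop, and the noise level in those regions tends to zero. The trajectory must then approach the optima or leave for infinity. Two one-step inequalities finish the proof: one prevents escape, and the other supplies the ball. No analysis of invariant sets, continuity of transition probabilities, or smoothing of a Lyapunov function is needed.

## 2 PROBLEM FORMULATION

Section 2.1 recalls the setting of [OP]. Section 2.2 describes the algorithms, the original assertion, and the conditions we add.

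### 2.1 OPTIMIZATION UNDER OVER-PARAMETRIZATION

For $\theta\in\mathbb R^d$, let

$$g(\theta)=\frac1N\sum_{i=1}^N g_i(\theta),\qquad g_i(\theta)=\big(f(\theta,x_i)-y_i\big)^2,\qquad J^*=\{g=0\}.$$

Each $f(\cdot,x_i)$ is locally Lipschitz, as is implicit in [OP]. The Clarke subdifferential $\partial g_i(\theta)$ is the convex hull of the limits of gradients at points tending to $\theta$ (Clarke, 1990). Fix Borel selections $\tilde\nabla g_i\in\partial g_i$.

Let $\tilde\nabla g(\theta,\xi)$ be their average over a uniformly random mini-batch $\xi$ of fixed size. As in the proofs of [OP], sampling is unbiased, so that $\tilde\nabla g(\theta)=\mathbb E_\xi\tilde\nabla g(\theta,\xi)$.

**Assumption 2.1.** *We have $\min g=0$. For some $c>0$, every $i$, and all points of differentiability,*

$$\|\nabla g_i(\theta)-\nabla g_i(\theta')\|\le c\max\{\|\theta-\theta'\|,1\}.$$

**Assumption 2.2.** *There are $\theta^*\in J^*$, $r\ge1$ and $\alpha,\beta>0$ such that, in a punctured neighborhood of $\theta^*$ and for every mini-batch,*

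$$\|\tilde\nabla g(\theta,\xi)\|<\beta\|\theta-\theta^*\|,\qquad \langle\tilde\nabla g(\theta),\theta-\theta^*\rangle>\alpha\|\theta-\theta^*\|^{r+1}.$$

**Assumption 2.3.** *For constants $M_0,K_0>0$,*

$$\limsup_{\|\theta\|\to\infty}\frac{\mathbb E\|\tilde\nabla g(\theta,\xi)\|^2}{\|\tilde\nabla g(\theta)\|^2}<M_0,\qquad \gamma:=\liminf_{\|\theta\|\to\infty}\|\tilde\nabla g(\theta)\|>4c\max\{\sqrt{M_0},\sqrt{K_0}\}.$$

**Claim 2.1.** *Under Assumptions 2.1 and 2.3, the subgradients are bounded on bounded sets, $J^*$ is compact, and*

$$g(\theta-v)\le g(\theta)-\langle\tilde\nabla g(\theta),v\rangle+c\|v\|+\tfrac c2\|v\|^2.\tag{1}$$

*On an open set where $f(\cdot,x_i)$ is $L$-Lipschitz, $\|\tilde\nabla g_i\|\le2L\sqrt{g_i}$.*

*Proof.* The last bound holds for gradients and survives limits and convex combinations. It gives local boundedness, and it gives $\tilde\nabla g=0$ on $J^*$. Since $\gamma>0$, the closed set $J^*$ is bounded.

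Assumption 2.1 likewise extends to all Clarke subgradients. For almost every $t$, the derivative of the Lipschitz function $t\mapsto g_i(\theta-tv)$ on $[0,1]$ is $-\langle\zeta,v\rangle$ for some $\zeta\in\partial g_i(\theta-tv)$. This is at most $-\langle\tilde\nabla g_i(\theta),v\rangle+c(1+t\|v\|)\|v\|$. Integrate over $t$ and average over $i$. $\square$

### 2.2 TWO TYPES OF NOISE

Both algorithms of [OP] have the form

$$\theta_{n+1}=\theta_n-v_n,\qquad v_n=\epsilon\Big(\tilde\nabla g(\theta_n,\xi_n)+\sqrt{\min\{g(\theta_n),K_0\}}\;\tau_n\mathcal N_n\Big).\tag{2}$$

Here $\mathcal N_n\sim N(0,I_d)$, $\tau_n$ is Bernoulli with mean $q$, and all draws are independent. *Regular sampling noise* is the case $q=0$. *Gaussian noise* is the case $q>0$, where $q=1-p_0$ in the notation of [OP]. We write $v$ for a step taken from $\theta$, and $\mathcal F_n=\sigma(\theta_1,\dots,\theta_n)$.

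The learning-rate range of [OP] is

$$0<\epsilon<\min\Big\{\frac1{2cM_0},\frac1{4cK_0q}\Big\},\tag{3}$$

with $1/0=\infty$. Its Theorem 3.1 asserts that Assumptions 2.1–2.3 with $r>1$, together with (3), imply

$$\operatorname{dist}(\theta_n,J^*)\to0\quad\text{and}\quad g(\theta_n)\to0\qquad\text{a.s., for every }\theta_1.\tag{4}$$

It also has side conditions. The set $J^*$ has countably many components. For regular noise, each mini-batch loss has countably many stationary points, and only global optima are stationary for all mini-batches. Our counterexamples satisfy these side conditions, and our positive results do not use them.

We add the following conditions.

**(S) Stability of one optimum.** *For some $\theta^*\in J^*$ and $s,\delta>0$,*

$$\mathbb E\|\theta-v-\theta^*\|^{2s}\le\|\theta-\theta^*\|^{2s}\qquad\text{whenever }\|\theta-\theta^*\|<\delta.$$

**(G) Gradient dominance at infinity.** *With $\sigma=\sqrt{qdK_0}$, we have $\gamma^2>2c\sigma+c\epsilon\sigma^2$.*

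**(R) Reachability, for regular noise only.** *For every compact $K$ disjoint from $J^*$ and every open ball $U$ centered at $\theta^*$, there is $k$ such that each point of $K$ is carried into $U$ by some sequence of at most $k$ mini-batches.*

Condition (G) is automatic for regular noise. Corollary 3.1 gives explicit criteria for (S) and (G).

Condition (R) is strong, but it is necessary for (4) when $J^*=\{\theta^*\}$ and the gradients are continuous. Indeed, (4) gives each point a sequence of mini-batches leading into $U$. The same sequence works in a neighborhood of that point, and finitely many such neighborhoods cover $K$.

## 3 MAIN RESULTS

The first theorem assumes nothing about the learning rate or the shape of the optima. Complete proofs of all results are in the appendix.

**Theorem 3.1.** *Let $q>0$ and let Assumptions 2.1 and 2.3 hold. For every $\epsilon>0$ and every $\theta_1$, almost surely exactly one of the following occurs:*

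1. *$\operatorname{dist}(\theta_n,J^*)\to0$ and $g(\theta_n)\to0$;*
2. *$\|\theta_n\|\to\infty$;*
3. *$\{\theta_n\}$ visits every open ball infinitely often.*

*Proof sketch.* From a bounded region, a single quantity bounds, up to constants, the chance of hitting a given ball from below and the chance of a long jump from above. Apply the conditional Borel–Cantelli lemma once in each direction. $\square$

Excluding the last two alternatives gives the corrected theorem.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.3, the bound (3), and conditions (S) and (G) hold. If $q=0$, assume also (R). Then (4) holds.*

*Proof sketch.* By (G), the loss has negative drift far from the origin, which prevents escape. By (S), the sequence $\min\{\|\theta_n-\theta^*\|,\delta\}^{2s}$ is a supermartingale. It converges, so the trajectory is not dense. For regular noise, (R) replaces the Gaussian jump. $\square$

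The next theorem refutes the original assertion and shows that each added condition is needed.

**Theorem 3.3.** *In each case below there is a smooth model with $J^*=\{0\}$ whose loss is a positive multiple of $\|\theta\|^4$ near $0$. It satisfies all hypotheses of Theorem 3.1 of [OP], with $r=3$.*

*(a) Regular noise, $d=1$. Conditions (S) and (G) hold. However small $\epsilon$ is, every trajectory starting in $[2,4]$ stays there.*

*(b) Gaussian noise, with any $\epsilon,q,d$ such that $\epsilon q(d-2)>8$. Condition (G) holds. From every $\theta_1\ne0$, the trajectory is almost surely dense in $\mathbb R^d$.*

*(c) Gaussian noise, $d=2$, with suitable $\epsilon,q$. Condition (S) holds. From some $\theta_1$, the trajectory tends to infinity with positive probability.*

*Proof sketch.* In (a), both update maps preserve the interval. In (b), a negative power of $\|\theta_n\|$ is a supermartingale near the optimum. In (c), occasional Gaussian kicks carry the iterate uphill across asymmetric ripples in the loss. $\square$

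These examples correspond to three gaps in the proof in [OP]:

- Its invariant-set argument would rule out the interval in (a).
- Its estimate $\|\nabla R(\theta)-\nabla R(\theta')\|\le r(r+1)\|\theta-\theta'\|^r$ cannot hold for $r>1$ unless $\nabla R$ is constant. It discards the second-order noise term responsible for (b).
- It excludes escape, which occurs in (c), by applying Kolmogorov's zero–one law to an event that need not be a tail event of the independent draws.

Finally, we make the conditions explicit. Suppose that, near the point $\theta^*$ of Assumption 2.2,

$$g(\theta)\le B\|\theta-\theta^*\|^{r+1}\quad\text{and every }f(\cdot,x_i)\text{ is }L\text{-Lipschitz}.\tag{5}$$

For $r=1$ this always holds, with $B=L^2$. For $r>1$ it says that the optimum has order exactly $r+1$. Consider the learning-rate condition

$$\epsilon B(4L^2+qd)\le2\alpha,\qquad\text{or}\qquad r>1\ \text{ and }\ \epsilon B\big(4L^2+q(d-2)\big)<2\alpha.\tag{6}$$

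**Corollary 3.1.** *Let $q>0$, and let Assumptions 2.1–2.3, (3) and (5) hold. Suppose that $\gamma\ge\sqrt d$, or more generally that (G) holds. Then (6) implies (4). If $r>1$ and the model is $C^1$ near $\theta^*$, it suffices that*

$$\epsilon q(d-2)B<2\alpha.$$

*This is no restriction for $d\le2$. For each $d\ge3$, the constant $2$ on the right cannot be increased.*

We do not decide whether (5) can be omitted when $r>1$ and $\epsilon$ is sufficiently small.

## REFERENCES

[OP] *On the convergence of SGD under the over-parameter setting.* Manuscript.

C. Bao, L. Chen, and W. Shao. A stochastic gradient descent method for globally minimizing nearly convex functions. arXiv:2505.03222, 2025.

F. H. Clarke. *Optimization and Nonsmooth Analysis.* SIAM, 1990.

R. Durrett. *Probability: Theory and Examples*, 5th ed. Cambridge University Press, 2019.

B. Engquist, K. Ren, and Y. Yang. An algebraically converging stochastic gradient descent algorithm for global optimization. arXiv:2204.05923, 2022.

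F. G. Foster. On the stochastic matrices associated with certain queuing processes. *Ann. Math. Statist.* 24, 1953.

J. Lamperti. Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.* 1, 1960.

V. Patel, S. Zhang, and B. Tian. Global convergence and stability of stochastic gradient descent. *NeurIPS*, 2022.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Physics Reports* 361, 2002.

D. Shirokoff and P. Zaleski. Convergence of Markov chains for constant step-size stochastic gradient descent with separable functions. arXiv:2409.12243, 2024.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part I: Discrete time analysis. arXiv:2105.01650, 2021a.

S. Wojtowytsch. Stochastic gradient descent with noise of machine learning type. Part II: Continuous time analysis. arXiv:2106.02588, 2021b.

# A APPENDIX

## A.1 AUXILIARY LEMMAS

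**Lemma A.1** (Durrett, 2019, Chapter 4). *The following hold almost surely.*

1. *A nonnegative supermartingale has a finite limit.*
2. *Events $A_n\in\mathcal F_{n+1}$ occur finitely often if and only if $\sum_nP(A_n\mid\mathcal F_n)<\infty$.*
3. *If $A\in\sigma(\bigcup_n\mathcal F_n)$, then $P(A\mid\mathcal F_n)\to\mathbf 1_A$.*

**Lemma A.2.** *Let $W\ge0$ be a finite Borel function on the state space, and let $\eta\ge0$. Suppose that $\mathbb EW(\theta-v)\le W(\theta)-\eta$ on a Borel set $D$. Almost surely, if $\theta_n\in D$ for all large $n$, then $W(\theta_n)+\eta n$ has a finite limit.*

*Proof.* Condition on $\theta_k$, and stop $W(\theta_n)+\eta n$ at the first $n\ge k$ with $\theta_n\notin D$. The stopped process is a nonnegative supermartingale, so it converges. Take the union over $k$. $\square$

## A.2 PROOF OF THEOREM 3.1

Consider two properties of a trajectory:

- **(P1)** Every compact set disjoint from $J^*$ is visited finitely often.
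- **(P2)** For every $R$, the set $\{\theta_{n+1}:\|\theta_n\|\le R\}$ is bounded.

**Step 1: almost surely, if alternative 3 fails, then (P1) and (P2) hold.** Write $\theta_{n+1}=m_n-t_n\tau_n\mathcal N_n$, where

$$m_n=\theta_n-\epsilon\tilde\nabla g(\theta_n,\xi_n),\qquad t_n^2=\epsilon^2\min\{g(\theta_n),K_0\}.$$

Fix an integer $R$ and a ball $U$ with rational center and radius. There are countably many such pairs. Choose $a>0$ such that $\|m_n-u\|\le a$ whenever $\|\theta_n\|\le R$ and $u\in U$. Put

$$e_n=\mathbf 1_{\{\|\theta_n\|\le R\}}\exp\big(-a^2/(2t_n^2)\big),$$

with $e_n=0$ if $t_n=0$. The formula for the Gaussian density gives

$$P(\theta_{n+1}\in U\mid\mathcal F_n)\ge q\operatorname{vol}(U)(2\pi\epsilon^2K_0)^{-d/2}\,e_n.\tag{7}$$

Markov's inequality and $\mathbb Ee^{\|\mathcal N_n\|^2/4}=2^{d/2}$ give

$$P\big(\|\theta_n\|\le R,\ \operatorname{dist}(\theta_{n+1},U)>3a\mid\mathcal F_n\big)\le2^{d/2}e_n,\tag{8}$$

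because this event requires $t_n\|\mathcal N_n\|>2a$.

Suppose that $U$ is visited finitely often. By (7) and Lemma A.1(2), $\sum e_n<\infty$. In particular, $g(\theta_n)\to0$ along the times with $\|\theta_n\|\le R$, which gives (P1). By the same lemma, the events in (8) occur finitely often, which gives (P2).

**Step 2: (P1) and (P2) imply alternative 1 or 2.** Suppose that $\|\theta_n\|\not\to\infty$. Choose $R$ such that the ball $\{\|\theta\|<R\}$ contains $J^*$ and is visited infinitely often. By (P2), all steps from this ball land in some ball $\{\|\theta\|\le R'\}$. By (P1), the shell $\{R\le\|\theta\|\le R'\}$ is visited finitely often.

Hence the trajectory eventually stays in the first ball. By (P1), all its cluster points lie in $J^*$. Since $g$ is continuous, alternative 1 follows. $\square$

## A.3 PROOF OF THEOREM 3.2

**Step 1: there is no escape.** Put $h=\|\tilde\nabla g(\theta)\|$. For large $\|\theta\|$,

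$$\mathbb Ev=\epsilon\tilde\nabla g(\theta),\qquad\mathbb E\|v\|^2\le\epsilon^2(M_0h^2+\sigma^2),\qquad c\sqrt{M_0}\le h/4.$$

Since $c\epsilon M_0<1/2$, inequality (1) yields

$$\begin{aligned}\mathbb Eg(\theta-v)-g(\theta)&\le-\epsilon h^2+c\epsilon\big(\sqrt{M_0}\,h+\sigma\big)+\tfrac12c\epsilon^2(M_0h^2+\sigma^2)\\&\le-\tfrac\epsilon2\big(h^2-2c\sigma-c\epsilon\sigma^2\big).\end{aligned}$$

By (G), this is at most some $-\eta<0$ outside a ball. The sequence $g(\theta_n)+\eta n$ cannot have a finite limit, so Lemma A.2 gives $P(\|\theta_n\|\to\infty)=0$.

**Step 2: the truncated distance converges.** Let $V(\theta)=\min\{\|\theta-\theta^*\|,\delta\}^{2s}$. Then $\mathbb EV(\theta-v)\le V(\theta)$ everywhere. Inside the $\delta$-ball this follows from (S), and outside it $V$ is already maximal. So $V(\theta_n)$ converges almost surely.

This excludes alternative 3, and Theorem 3.1 finishes the proof for $q>0$.

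**Step 3: regular noise.** If $V(\theta_n)\to0$, we are done. Otherwise, for some integer $j$, the event

$$A_j=\{\|\theta_m-\theta^*\|<1/j\text{ for some }m\ge j\}$$

fails. By Lemma A.1(3), $P(A_j\mid\mathcal F_n)\to0$.

Let $K$ be compact and disjoint from $J^*$. By (R), this conditional probability is at least $b^{-k}$ whenever $n\ge j$ and $\theta_n\in K$, where $b$ is the number of possible mini-batches. Hence (P1) holds. Property (P2) holds because the subgradients are locally bounded. Step 2 of Section A.2 and the absence of escape give (4). $\square$

## A.4 PROOF OF THEOREM 3.3

All labels are $y_i=0$, and we take $M_0=2$ and $K_0=1$. Each sample loss will be a positive multiple of $\|\theta\|^4$ near $0$, be positive off $0$, and have a bounded Hessian. Thus Assumption 2.2 holds with $r=3$, and Assumption 2.1 holds with $c$ any bound on these Hessians.

Fix a smooth $\varphi:[0,\infty)\to[0,\infty)$, positive off $0$, such that:

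- $\varphi(t)=t^2$ near $0$, and $\varphi(t)=t$ for large $t$;
- $\varphi'<0$ on $(1,4)$, and $\varphi'>0$ on $(0,1)\cup(4,\infty)$.

Put $\psi=\varphi^2$ and $c_0=\sup|\psi''|<\infty$.

### Part (a)

Take $f(\theta,x)=\varphi(|x\theta|)$, inputs $x_1=1$ and $x_2=2$, batch size one, and $c=4c_0$. For large $|\theta|$ the two gradients are $2\theta$ and $8\theta$. Thus $\gamma=\infty$, and the ratio in Assumption 2.3 is $34/25<2$. The stationary sets are $\{0,\pm1,\pm4\}$ and $\{0,\pm\frac12,\pm2\}$, so the side conditions hold.

For every $\epsilon\le1/c$, the maps $T_i(\theta)=\theta-\epsilon g_i'(\theta)$ are nondecreasing. Near $0$ they satisfy $|T_i(\theta)|\le|\theta|$, which gives (S). For both $i$ we have $g_i'(2)\le0\le g_i'(4)$, so $T_i(2)\ge2$ and $T_i(4)\le4$. Both maps therefore preserve $[2,4]$.

### Part (b)

Take one sample and $f=\sqrt\kappa\,\varphi(\|\theta\|)$, with $0<\kappa<1/(4\epsilon c_0)$. Write $\rho=\|\theta\|$. The Hessian of $g$ has eigenvalues $\kappa\psi''(\rho)$ and $\kappa\psi'(\rho)/\rho$, so we may take $c=\kappa c_0$. Then (3) holds. Assumption 2.3 and (G) hold because $N=1$ and $\gamma=\infty$. Since $\|\epsilon\nabla g(\theta)\|\le\rho/4$, a trajectory started away from $0$ almost surely never hits $0$.

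Choose $s>0$ with $\epsilon q(d-2-2s)>8$. We use a classical computation of inverse moments of a noncentral chi-square variable. For $m\ne0$ and $t>0$,

$$\begin{aligned}\mathbb E\|m+t\mathcal N\|^{-2s}&=\frac1{\Gamma(s)}\int_0^\infty u^{s-1}(1+2ut^2)^{-d/2}e^{-u\|m\|^2/(1+2ut^2)}\,du\\&=\frac1{\Gamma(s)}\int_0^{1/(2t^2)}z^{s-1}(1-2zt^2)^{d/2-s-1}e^{-z\|m\|^2}\,dz\\&\le\big(\|m\|^2+(d-2-2s)t^2\big)^{-s}.\end{aligned}$$

The first line uses $y^{-s}=\Gamma(s)^{-1}\int_0^\infty u^{s-1}e^{-uy}du$. The second substitutes $z=u/(1+2ut^2)$, and the third uses $1-x\le e^{-x}$.

Near $0$, a step has mean position $m=(1-4\epsilon\kappa\rho^2)\theta$. With probability $q$ it receives Gaussian noise of variance $t^2=\epsilon^2\kappa\rho^4$ per coordinate. For $W(\theta)=\|\theta\|^{-2s}$, we obtain

$$\begin{aligned}\mathbb EW(\theta-v)&\le(1-q)\|m\|^{-2s}+q\big(\|m\|^2+(d-2-2s)t^2\big)^{-s}\\&=W(\theta)\Big(1+s\epsilon\kappa\rho^2\big[8-\epsilon q(d-2-2s)\big]+O(\rho^4)\Big).\end{aligned}$$

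This is at most $W(\theta)$ for small $\rho$. Lemma A.2, on the state space $\mathbb R^d\setminus\{0\}$, gives $P(\theta_n\to0)=0$. Step 1 of Section A.3, which does not use (S), excludes escape. By Theorem 3.1 the trajectory is dense.

Normalizing the Gaussian to have covariance $I_d/d$ would not rescue the assertion. The same example works once $\epsilon q(d-2)>8d$.

### Part (c)

**Step 1: a chain that climbs.** Choose a smooth $1$-periodic function $w$ with $|w'|\le1/16$, negative on $(0,\frac34)$, positive on $(\frac34,1)$, and with mean $b>0$. The increasing map $T(y)=y-w(y)$ fixes the integers and attracts $(0,1)$ to $\frac34$. Hence $T^k(y)-y$ is periodic and bounded by $1$ in absolute value, and its mean over a period tends to $1/4$.

Let $K\ge1$ be geometric with parameter $q$. Fix $q>0$ so small that $F(y)=\mathbb E[T^K(y)-y]$ has mean greater than $1/5$. As its variance grows, a Gaussian modulo one tends to the uniform law in total variation, uniformly in its mean. We may therefore fix $t$ such that $\mathbb EF(y+tZ)\ge1/6$ for all $y$, where $Z\sim N(0,1)$.

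Choose $a>0$ with $12a^2<bq$, and consider the planar chain

$$(X_{n+1},Y_{n+1})=(X_n-a,\,T(Y_n))-t\tau_n\mathcal N_n.\tag{9}$$

Split the sum $-\sum w(Y_n)$ into blocks, each beginning just after a kick, that is, a time with $\tau_n=1$. Each complete or partial block has absolute value at most $1$. Given the history before the Gaussian draw that starts it, a complete block has mean at least $1/6$.

Kicks have asymptotic frequency $q$, and $\sum_{k\le n}\tau_k\mathcal N_k=o(n)$ almost surely. The strong law for bounded martingale differences therefore gives

$$X_n/n\to-a,\qquad\liminf Y_n/n\ge q/6,\qquad\text{so}\qquad bY_n-2a|X_n|\to\infty\quad\text{a.s.}$$

Shifting $Y_1$ by an integer shifts the whole path. Thus, for any $C$, a suitable starting point gives a positive probability of tending to infinity without ever leaving $\{by-2a|x|>C\}$.

**Step 2: a loss that produces this chain.** Write $z=(x,y)$, and define the cones $Q=\{2a|x|<by\}$ and $Q'=\{3a|x|\le2by\}$. On $\mathbb R^2\setminus\{0\}$, choose smooth functions $\ell$ and $\chi$ such that:

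- $\ell$ is positive, positively homogeneous of degree one, and equal to $ax+by$ on $Q'$;
- $\chi$ takes values in $[0,1]$, is positively homogeneous of degree zero, equals $1$ on $Q$, and vanishes off $Q'$.

Set

$$H(z)=\ell(z)+\chi(z)\int_0^y(w(u)-b)\,du.$$

The integral is bounded, and $\nabla H=(a,w(y))$ on $Q$. At infinity, $\|\nabla^2H\|\le1/16+O(1/\|z\|)$. On $Q'$ we have $\partial_xH=a+O(1/\|z\|)$. Off $Q'$, Euler's identity gives $\|\nabla H\|\ge\min_{\|z\|=1}\ell>0$. So $\gamma_H:=\liminf_{\|z\|\to\infty}\|\nabla H\|>0$.

Take a smooth cutoff $\omega$ with values in $[0,1]$, equal to $0$ on $[0,\frac12]$ and to $1$ on $[1,\infty)$. Put

$$\hat H(z)=\big(1-\omega(\|z\|/R)\big)R^{-3}\|z\|^4+\omega(\|z\|/R)H(z).$$

For large $R$, this function is positive off $0$, has a smooth square root, and satisfies $\|\nabla^2\hat H\|\le1/16+O(1/R)\le1/8$.

**Step 3: rescaling.** Take one sample, with

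$$\epsilon=\Lambda t,\qquad g(\theta)=\Lambda^2\hat H(\theta/\Lambda)/\epsilon,\qquad f=\sqrt g,\qquad c=1/(8\epsilon).$$

Then (3) holds. Since $\gamma/c=8\Lambda\gamma_H$, Assumption 2.3 holds for large $\Lambda$. Condition (S) follows from Lemma A.3 below, because $d=2$ and $\nabla f(0)=0$ allows $L$ to be arbitrarily small.

For large $C$, the process $\theta_n/\Lambda$ obeys (9) as long as it lies in $\{by-2a|x|>C\}$. Step 1 completes the proof. $\square$

## A.5 PROOF OF COROLLARY 3.1

**Lemma A.3.** *Assumption 2.2, (5) and (6) imply (S).*

*Proof.* At $\theta^*$ we have $v=0$. For small $\rho=\|\theta-\theta^*\|>0$, we have $g\le K_0$. Put $u=\rho^{(r-1)/2}$ and

$$X=\frac{\|\theta-v-\theta^*\|^2}{\rho^2}-1=\frac{-2\langle\theta-\theta^*,v\rangle+\|v\|^2}{\rho^2}.$$

The bound $\|\tilde\nabla g_i\|\le2L\sqrt{g_i}$ and Jensen's inequality give $\mathbb E\|\tilde\nabla g(\theta,\xi)\|^2\le4L^2g$. Therefore

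$$\mathbb EX\le-2\epsilon\alpha u^2+\epsilon^2(4L^2+qd)\,g/\rho^2,\qquad 0\le g/\rho^2\le Bu^2.$$

The first case of (6) gives (S) with $s=1$.

If $r>1$, then $u\to0$ as $\rho\to0$, and $\mathbb E(\|v\|/\rho)^p=O(u^p)$ for each $p\ge1$. The Gaussian term is centered and independent of the mini-batch, so $\mathbb E\langle\theta-\theta^*,v\rangle^2\ge\epsilon^2qg\rho^2$. Hence

$$\mathbb EX^2\ge4\epsilon^2q\,g/\rho^2-O(u^3),\qquad\mathbb E|X|^3=O(u^3).$$

For $0<s<1$ and $x\ge-1$, Taylor's theorem gives $(1+x)^s\le1+sx-\frac12s(1-s)x^2+|x|^3$, since the fourth derivative is negative. It follows that

$$\mathbb E(1+X)^s-1\le s\epsilon\Big[-2\alpha u^2+\epsilon\big(4L^2+q(d-2+2s)\big)g/\rho^2\Big]+O(u^3).$$

In the second case of (6), fix $s$ so small that the bracket is at most a negative multiple of $u^2$. The right side is then negative for small $\rho$. $\square$

We now prove the corollary. If $\gamma=\infty$, then (G) is immediate. If $\sqrt d\le\gamma<\infty$, then Assumption 2.3 and (3) give

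$$2c\sigma<\tfrac12\gamma\sqrt d\le\tfrac12\gamma^2,\qquad c\epsilon\sigma^2<\tfrac14d\le\tfrac14\gamma^2,$$

so (G) holds again. Lemma A.3 and Theorem 3.2 yield (4).

If $r>1$, then (5) gives $f(\theta,x_i)-y_i=o(\|\theta-\theta^*\|)$. For a $C^1$ model, $\nabla f(\theta^*,x_i)=0$, so shrinking the neighborhood makes $L$ arbitrarily small. This gives the sufficient condition $\epsilon q(d-2)B<2\alpha$.

In the example of Theorem 3.3(b), we have $B=\kappa$, and $\alpha$ may be any positive number below $4\kappa$. Convergence fails there whenever $\epsilon q(d-2)>8$, so no constant larger than $2$ is valid. $\square$
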